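\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}

\begin{document}

\title{A short proof of the two-cluster stability conditions\\ for globally pulse-coupled oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ identical, globally pulse-coupled phase oscillators. The phase response curve is continuously differentiable on $[0,2\pi]$ and vanishes at both ends, and the pulses preserve the order of the phases. L\"ucken and Yanchuk found three conditions for the linear stability of stationary two-cluster states in large populations of this kind. We give a short proof of their result. With the gaps between neighboring oscillators as coordinates, the linearized return map is triangular, so all $N-1$ multipliers can be read off for every finite $N$. The mean value theorem then gives the conditions for large $N$. The same calculation covers the synchronous state and the limit of weak coupling.
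\end{abstract}

\section{Introduction}

Populations of coupled oscillators, from lasers to nerve cells, often lock into a common rhythm \cite{PRK}. They may also divide into clusters, which are synchronous internally and fire in turn. In neuroscience this second possibility has received attention because cluster states can be induced by stimulation in order to break up pathological synchrony \cite{Tass}. One would therefore like to decide from the properties of a single oscillator which cluster states are stable.

A standard setting for this question is global pulse coupling \cite{MS,GE}, where each oscillator is described by its phase response curve (PRC). Goel and Ermentrout \cite{GE} computed the multipliers of the synchronous state. Two-cluster states were analyzed by Hansel, Mato and Meunier \cite{HMM} in the averaged phase model. For related pulse-coupled models, Canavier and coworkers \cite{AC,CAC,VC} derived criteria in terms of PRC slopes by splitting one oscillator off a cluster. For PRCs that vanish at the firing threshold, L\"ucken and Yanchuk \cite{LY0,LY} showed how two-cluster states branch off from synchrony. The main result of \cite{LY} is a set of three conditions, Eqs.~(20)--(22) there, for the linear stability of such states against arbitrary perturbations as $N\to\infty$. Their derivation divides the perturbations into three classes and finds the fastest growth of each cluster width from the spectrum of the synchronous state. It then replaces a sum over pulses by an integral, which is evaluated through a variational equation.

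In this paper we prove these conditions for the same model, that is, for identical oscillators, order-preserving pulses and a $C^1$ PRC on $[0,2\pi]$ that vanishes at both ends. The proof follows a short arc of the phase circle through the pulses, and does so twice. First we take the arc between two neighboring oscillators. Each pulse multiplies its length by a mean slope of the pulse map. This makes the Jacobian triangular and gives the entire spectrum for finite $N$, whereas \cite{LY} estimates the leading multipliers for large $N$. Then we take the arc between a phase and its image under one pulse. Its length is proportional to the PRC, which produces the quotients of PRC values in the three conditions.

Both devices have precedents. Mauroy and Sepulchre \cite{MaS} used differences of successive phases to prove contraction for integrate-and-fire networks. Reading off eigenvalues transversal to an invariant face is routine in population dynamics \cite{HS}. Our comparison of slopes along two nearby orbits is the usual distortion estimate of one-dimensional dynamics \cite{dMvS}. No result from these works is needed below.

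Section~\ref{sec:system} describes the model and Sec.~\ref{sec:gaps} the evolution of the gaps. Sections~\ref{sec:sync} and \ref{sec:bif} recover the stability criterion and the bifurcations of the synchronous state. The main theorem is stated and proved in Sec.~\ref{sec:two}; its proof does not depend on Secs.~\ref{sec:sync} and \ref{sec:bif}. An example follows in Sec.~\ref{sec:example}, and the Appendix supplies two standard arguments.

\section{The system}\label{sec:system}

The phases $\varphi_1,\dots,\varphi_N\in[0,2\pi]$, $N\ge2$, grow with unit speed. An oscillator that reaches $2\pi$ emits a spike and is reset to $0$, while every other phase jumps according to
\begin{equation}\label{eq:mu}
\varphi\mapsto\mu(\varphi)=\varphi+hZ(\varphi),\qquad h=\frac{\varkappa}{N}.
\end{equation}
Here $\varkappa>0$ is the coupling strength and $Z$ is the PRC. Simultaneous spikes act one after another, so a burst of $n$ oscillators applies the iterate $\mu^n$. Throughout the paper we assume
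\begin{equation}\label{eq:ass}
Z\in C^1[0,2\pi],\qquad Z(0)=Z(2\pi)=0,\qquad \mu'=1+hZ'>0 .
\end{equation}
The last inequality is the order-preservation condition of \cite{LY}, and it holds automatically for large $N$. By \eqref{eq:ass}, $\mu$ is an increasing diffeomorphism of $[0,2\pi]$. Its slopes at the two ends may differ, and we put
\[
a=\mu'(0),\qquad b=\mu'(2\pi),\qquad m=\max\{Z'(0),Z'(2\pi)\}.
\]
We write $\|\cdot\|$ for the maximum norm and $\omega(r)=\max_{|u-v|\le r}|Z'(u)-Z'(v)|$.

The oscillators are identical, so we may number them by decreasing phase. Just after a spike, the state then lies in the simplex
\[
X=\{2\pi\ge\varphi_1\ge\dots\ge\varphi_N=0\}.
\]
Waiting for the next spike and renumbering cyclically gives the firing map (cf.\ \cite{MS,GE})
\begin{equation}\label{eq:f}
f(\varphi)=\bigl(\mu(\varphi_2+s),\dots,\mu(\varphi_N+s),0\bigr),\qquad s=2\pi-\varphi_1 .
\end{equation}
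After $N$ spikes every oscillator has fired once and has its original number again. The \emph{return map} $K=f^N$ is a $C^1$ map of $X$ into itself. The \emph{multipliers} of a fixed point are the $N-1$ eigenvalues of $DK$ there, with one-sided derivatives on the boundary of $X$. We call the fixed point (linearly) \emph{stable} if all multipliers have modulus less than one, and \emph{unstable} if one has modulus greater than one. For the states studied here these properties carry over to the nonlinear map, see Appendix~\ref{app:nonlinear}.

\section{Dynamics of the gaps and invariant cluster subspaces}\label{sec:gaps}

The gaps
\[
g_j=\varphi_j-\varphi_{j+1},\qquad j=1,\dots,N-1,
\]
are linear coordinates on $X$. Let $K_j(g)$ denote the $j$-th gap after one return. The number $g_j$ is the length of the arc of the phase circle that leads from oscillator $j+1$ to oscillator $j$. We follow this arc through one return, keeping the initial numbering.

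Between spikes the arc rotates rigidly. It crosses the threshold between the spikes of $j$ and $j+1$, and no other oscillator fires in between. At the spike of oscillator $k$ it therefore occupies a subinterval of $[0,2\pi]$, namely
\begin{equation}\label{eq:I}
I_{jk}=\begin{cases}
[\varphi_{j+1},2\pi], & k=j,\\
[0,\varphi_j], & k=j+1,\\
[\varphi_{j+1},\varphi_j], & \text{otherwise},
\end{cases}
\end{equation}
with the phases taken just before the pulse acts. Since $\mu$ fixes $0$ and $2\pi$, in all three cases the pulse replaces $I_{jk}$ by $\mu(I_{jk})$. This multiplies the length by the mean slope of $\mu$ on $I_{jk}$. Hence
\begin{equation}\label{eq:product}
K_j(g)=g_jF_j(g),\qquad F_j(g)=\prod_{k=1}^N\langle\mu'\rangle_{I_{jk}},
\end{equation}
where $\langle\mu'\rangle_{[u,v]}=\int_0^1\mu'(u+t(v-u))\,dt$. The endpoints of $I_{jk}$ depend continuously on $g$, so $F_j$ is continuous on $X$. At any state $g^*$ with $g_j^*=0$ we get
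\begin{equation}\label{eq:row}
K_j(g)=F_j(g^*)\,g_j+o(|g-g^*|).
\end{equation}
Thus \emph{the row of $DK(g^*)$ that belongs to a closed gap has only a diagonal entry. This entry is the product of the slopes $\mu'$ at the $N$ points where the gap is hit by a pulse.}

By \eqref{eq:product}, closed gaps stay closed. In particular, each coordinate axis
\[
\Pi_{N_1}=\{g_{N_1}=\delta\in[0,2\pi],\ g_j=0\text{ for }j\ne N_1\}
\]
is invariant. It describes a first cluster of $N_1$ oscillators at phase $\delta$ and a second cluster of $N_2=N-N_1$ oscillators at phase $0$. During one return, cluster $i$ is moved from $x_i$ to $y_i$ by the burst of the other cluster. In chronological order,
\begin{equation}\label{eq:xy}
x_2=2\pi-\delta,\qquad y_2=\mu^{N_1}(x_2),\qquad x_1=2\pi-y_2,\qquad y_1=\mu^{N_2}(x_1).
\end{equation}
So $K$ acts on $\Pi_{N_1}$ by the map $Y_{N_1}(\delta)=y_1$ of \cite{LY}. By the chain rule,
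\begin{equation}\label{eq:D}
Y_{N_1}'(\delta)=D_1D_2,\qquad D_1=(\mu^{N_2})'(x_1),\quad D_2=(\mu^{N_1})'(x_2).
\end{equation}
A fixed point $\delta\in(0,2\pi)$ of $Y_{N_1}$ is called a \emph{stationary two-cluster state}.

\section{Stability of the synchronous state}\label{sec:sync}

In the synchronous state $g=0$ all gaps are closed, so $DK$ is diagonal by \eqref{eq:row}. According to \eqref{eq:I}, the $j$-th gap sits at $2\pi$ for the first $j$ spikes and at $0$ for the remaining $N-j$. The multipliers are therefore
\begin{equation}\label{eq:sync}
\lambda_j=b^{\,j}a^{N-j},\qquad j=1,\dots,N-1,
\end{equation}
and synchrony is linearly stable exactly when all of them are less than one. This is the criterion of Goel and Ermentrout \cite{GE}.

\section{Two-cluster bifurcations of the synchronous state}\label{sec:bif}

For completeness we recall from \cite{LY0,LY} how two-cluster states arise. Let $Z=Z_\beta$ be smooth in $\varphi\in[0,2\pi]$ and a parameter $\beta$, and let \eqref{eq:ass} hold for each $\beta$. Then
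\[
Y_n(\delta)-\delta=\delta\,G(\delta,\beta),\qquad G(0,\beta)=\lambda_n(\beta)-1,
\]
with $G$ smooth. Suppose that $\lambda_n(\beta_c)=1$ and $\lambda_n'(\beta_c)\ne0$. By the implicit function theorem, the zeros of $G$ near $(0,\beta_c)$ form a single curve $\beta=\beta(\delta)$. For $\delta>0$ this is a branch of stationary two-cluster states in $\Pi_n$.

With $S_n(\delta)=\mu^n(2\pi-\delta)$ we have $Y_n=S_{N-n}\circ S_n$, so the decreasing diffeomorphism $S_n$ conjugates $Y_n$ to $Y_{N-n}$. It carries the branch to a twin branch in $\Pi_{N-n}$, which starts at $\delta=2\pi$. The two together are the pitchfork described in \cite{LY}. The conjugacy also gives $Y_n'(2\pi)=\lambda_{N-n}$, so the two ends of $\Pi_n$ can lose stability separately. Whenever the increasing map $Y_n$ has no interior fixed point, each interior orbit runs from one end to the other. Both ends represent synchrony, so these orbits are homoclinic.

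\section{Stability of two-cluster states}\label{sec:two}

We now come to the main result. As in \cite{LY}, the conditions for large populations are written in terms of the solution $\vartheta(r,x)$ of
\begin{equation}\label{eq:flow}
\partial_r\vartheta=\varkappa Z(\vartheta),\qquad \vartheta(0,x)=x .
\end{equation}

\begin{theorem}
Assume \eqref{eq:ass}.

\textup{(a)} The multipliers of a stationary two-cluster state are
\begin{equation}\label{eq:spectrum}
D_i\,b^{\,j}a^{N_i-j}\quad(i=1,2;\ 1\le j<N_i)\qquad\text{and}\qquad D_1D_2 .
\end{equation}
Hence the state is linearly stable if and only if the three numbers
\[
\Lambda_i=D_i\min\{a,b\}\max\{a,b\}^{N_i-1}\quad(i=1,2),\qquad \Lambda_3=D_1D_2
\]
are less than one. If cluster $i$ is a single oscillator, the $i$-th condition is omitted, here and below.

\textup{(b)} Fix $Z$ and $\varkappa$, and take stationary two-cluster states with $N\to\infty$, $N_1/N\to p$ and $\delta\to\delta_*$. Put $\sigma=\vartheta(p,2\pi-\delta_*)$ and
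\begin{equation}\label{eq:rho}
\rho_1=\frac{Z(\delta_*)}{Z(2\pi-\sigma)},\qquad \rho_2=\frac{Z(\sigma)}{Z(2\pi-\delta_*)} .
\end{equation}
If a denominator vanishes, put instead $\rho_1=e^{\varkappa(1-p)Z'(2\pi-\sigma)}$ or $\rho_2=e^{\varkappa pZ'(2\pi-\delta_*)}$, respectively. Then $\Lambda_1,\Lambda_2,\Lambda_3$ converge to the left-hand sides of
\begin{equation}\label{eq:main}
e^{\varkappa pm}\rho_1<1,\qquad e^{\varkappa(1-p)m}\rho_2<1,\qquad \rho_1\rho_2<1 .
\end{equation}
For all sufficiently large $N$, the states are therefore stable if \eqref{eq:main} holds, and unstable if one of these inequalities is strictly reversed.
\end{theorem}

The inequalities \eqref{eq:main} are conditions (20)--(22) of \cite{LY}.

\subsection{Finite populations}

\begin{proof}[Proof of \textup{(a)}]
All gaps except $g_{N_1}$ are closed. If we list $g_{N_1}$ last, then $DK$ is lower triangular by \eqref{eq:row}. Its last diagonal entry is the derivative along $\Pi_{N_1}$, which is $D_1D_2$ by \eqref{eq:D}.

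Now consider the gap behind the $j$-th member of cluster $i$, where $j<N_i$. During the burst of its own cluster it receives $j$ pulses at $2\pi$ and $N_i-j$ pulses at $0$. These contribute $b^{\,j}a^{N_i-j}$. During the other burst it receives pulses at $x_i,\mu(x_i),\mu^2(x_i),\dots$, and the product of the slopes at these points is $D_i$. This gives the remaining diagonal entries in \eqref{eq:spectrum}. They are positive, and the largest one for cluster $i$ is $\Lambda_i$.
\end{proof}

\subsection{Large populations}

\begin{proof}[Proof of \textup{(b)}]
We have $\min\{a,b\}\to1$, while $\max\{a,b\}^{N_i-1}=(1+\varkappa m/N)^{N_i-1}$ tends to the $i$-th exponential in \eqref{eq:main}. It remains to show that $D_i\to\rho_i$.

Let $n\le N$, $Z(x)\ne0$ and $y=\mu^n(x)$. The map $\mu^n$ carries the arc from $x$ to $\mu(x)$ onto the arc from $y$ to $\mu(y)$. These arcs have signed lengths $hZ(x)$ and $hZ(y)$. By the mean value theorem,
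\begin{equation}\label{eq:mvt}
\frac{Z(y)}{Z(x)}=(\mu^n)'(\xi)\qquad\text{for some $\xi$ between $x$ and $\mu(x)$.}
\end{equation}
Since $\mu$ is increasing, $\mu^k(\xi)$ lies between $\mu^k(x)$ and $\mu^{k+1}(x)$, and hence within $h\|Z\|$ of $\mu^k(x)$. For large $N$ we have $\mu'\ge1/2$, so the values of $\log\mu'$ at $\mu^k(x)$ and $\mu^k(\xi)$ differ by at most $2h\,\omega(h\|Z\|)$. Summing over $0\le k<n$ gives
\begin{equation}\label{eq:distortion}
\left|\log(\mu^n)'(x)-\log\frac{Z(y)}{Z(x)}\right|\le2\varkappa\,\omega(h\|Z\|)\longrightarrow0 .
\end{equation}
The map $\mu$ is the Euler step of length $1/N$ for \eqref{eq:flow}, so $y_2\to\sigma$ (Appendix~\ref{app:euler}). By \eqref{eq:xy} and stationarity, $x_2\to2\pi-\delta_*$, $x_1\to2\pi-\sigma$ and $y_1=\delta\to\delta_*$. If the denominator of $\rho_i$ is not zero, \eqref{eq:distortion} with $(x,y)=(x_i,y_i)$ now gives $D_i\to\rho_i$.

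Otherwise $x_i$ tends to a zero $x_*$ of $Z$. This is a fixed point of $\mu$, so $|\mu^k(x_i)-x_*|\le e^{\varkappa\|Z'\|}|x_i-x_*|$ for all $k\le N$. Each of the $N-N_i$ factors of $D_i$ then equals $1+h(Z'(x_*)+o(1))$, uniformly in $k$, and again $D_i\to\rho_i$.
\end{proof}

\subsection{Weak coupling}

A burst moves a phase by at most $\varkappa\|Z\|$. In a stationary state, the slopes in $D_1$ are therefore taken within this distance of $y_1=\delta$, and those in $D_2$ within this distance of $x_2=2\pi-\delta$. For fixed $Z$ and $\varkappa\to0$, taking logarithms gives
\[
\frac{\log D_1}{\varkappa}=\frac{N_2}{N}Z'(\delta)+o(1),\qquad
\frac{\log D_2}{\varkappa}=\frac{N_1}{N}Z'(2\pi-\delta)+o(1),
\]
uniformly in $N$ and in the state. Also $\varkappa^{-1}\log(\Lambda_i/D_i)=mN_i/N+O(1/N)$ for $i=1,2$, uniformly for small $\varkappa$. Let $\varkappa\to0$ and $N\to\infty$, at any relative speed, with $N_1/N\to p$ and $\delta\to\delta_0$. Then the three numbers $\varkappa^{-1}\log\Lambda_i$ converge to the left-hand sides of
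\begin{equation}\label{eq:weak}
\begin{aligned}
(1-p)Z'(\delta_0)+pm&<0,\\
pZ'(2\pi-\delta_0)+(1-p)m&<0,\\
(1-p)Z'(\delta_0)+pZ'(2\pi-\delta_0)&<0 .
\end{aligned}
\end{equation}
These inequalities decide stability in the same sense as \eqref{eq:main}. They are conditions (23)--(25) of \cite{LY}, where they are identified with those of \cite{HMM} for the averaged model.

\subsection{A special case}

Suppose that $Z'(0)=Z'(2\pi)=0$, so that $a=b=1$. For $N_1,N_2\ge2$ the spectrum \eqref{eq:spectrum} consists of $D_1$, $D_2$ and $D_1D_2$. The state is thus stable exactly when $D_1<1$ and $D_2<1$. Conditions \eqref{eq:main} reduce to $\rho_1<1$ and $\rho_2<1$. For $0<p<1$, conditions \eqref{eq:weak} reduce to $Z'(\delta_0)<0$ and $Z'(2\pi-\delta_0)<0$.

The multipliers \eqref{eq:sync} of the synchronous state now all equal one. If $Z$ is smooth on $[0,2\pi]$, the quadratic terms of the $N$ pulses add up, and one obtains as in \cite{LY0,LY}
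\[
Y_n(\delta)-\delta=\tfrac12c_n\delta^2+O(\delta^3),\qquad c_n=h\bigl((N-n)Z''(0)-nZ''(2\pi)\bigr).
\]
Within $\Pi_n$, the point $\delta=0$ attracts for $c_n<0$ and repels for $c_n>0$. After division by $\delta^2$ instead of $\delta$, the argument of Sec.~\ref{sec:bif} gives a branch of two-cluster states at each simple zero of $c_n(\beta)$.

\section{An example}\label{sec:example}

The PRCs simulated in \cite{LY} can be written as
\[
Z(\varphi)=1-\cos\bigl(\varphi+w(\varphi)\bigr),\qquad w(\varphi)=\frac{2\beta-1}{2\pi}\,\varphi(2\pi-\varphi),\qquad 0\le\beta\le1 .
\]
They are positive on $(0,2\pi)$ and belong to the special case above. In the simulations, the symmetric two-cluster state becomes stable near $\beta=1/2$. We confirm this for every fixed $\varkappa>0$ and large even $N$.

The symmetric state is the unique fixed point of the decreasing map $S_{N/2}$. By the uniform estimate \eqref{eq:euler} below, it converges to the unique solution of $\vartheta(1/2,2\pi-\delta_*)=\delta_*$. Positivity of $Z$ gives $\pi<\delta_*<2\pi$. Here $\sigma=\delta_*$, so $\rho_1=\rho_2=Z(\delta_*)/Z(2\pi-\delta_*)$. Since $w(2\pi-\varphi)=w(\varphi)$,
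\[
Z(\delta_*)-Z(2\pi-\delta_*)=2\sin\delta_*\,\sin w(\delta_*).
\]
As $|w|\le\pi/2$, this difference has the sign of $1-2\beta$. For fixed $\beta$ and sufficiently large even $N$, the symmetric state is therefore stable if $\beta>1/2$ and unstable if $\beta<1/2$.

Now fix $\beta>1/2$. Estimate \eqref{eq:distortion} does not require $\delta$ to be stationary. Together with \eqref{eq:euler}, it provides a closed interval $J$ centered at $\delta_*$ and numbers $q<1$, $\varepsilon>0$ such that $D_1,D_2\le q$ on $J$ whenever $|N_1/N-1/2|<\varepsilon$ and $N$ is large. By decreasing $\varepsilon$ and increasing $N$ we can bring $Y_{N_1}(\delta_*)$ arbitrarily close to $\delta_*$. Then $Y_{N_1}$ is a contraction of $J$ into itself, and its fixed point is stable by part (a) of the theorem. The number of coexisting stable two-cluster states thus grows at least linearly with $N$.

\section{Discussion}

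The stability conditions of \cite{LY} come from two identities. The factorization \eqref{eq:product} gives the multipliers, and the difference quotient \eqref{eq:mvt} expresses them through values of the PRC. The flow \eqref{eq:flow} serves only to locate the clusters in the limit and is never differentiated. The spectrum of the synchronous state, which is an input in \cite{LY}, is here a by-product.

The triangular form also clarifies one step in \cite{LY}, where the perturbations inside each cluster are treated as invariant subspaces. In general, opening a gap inside a cluster changes the distance between the clusters at first order. For $N=3$ and $N_1=2$, three applications of \eqref{eq:f} give
\[
\frac{\partial K_2}{\partial g_1}=D_1\,\mu'(\mu(x_2))\,\bigl(\mu'(x_2)-b\bigr),
\]
which vanishes only if $Z'(x_2)=Z'(2\pi)$. Such entries lie below the diagonal, and so they do not affect the stability conditions.

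Our stability results are local. The global attraction of the homoclinic set is a numerical observation in \cite{LY}, and we make no claim about it. When the largest of the three limits in \eqref{eq:main} equals one, the limits do not decide stability, but the criterion of part (a) still applies for each $N$.

\section{Appendix}

\subsection{Convergence of repeated pulses}\label{app:euler}

We include the textbook error bound for Euler's method. Solutions of \eqref{eq:flow} stay in $[0,2\pi]$, because both endpoints are equilibria. Put $L=\|Z'\|$ and $e_k=|\mu^k(x)-\vartheta(k/N,x)|$. In time $1/N$ a solution moves by at most $h\|Z\|$, so $\vartheta((k+1)/N,x)$ differs from $\mu(\vartheta(k/N,x))$ by at most $h^2L\|Z\|$. Hence $e_{k+1}\le(1+hL)e_k+h^2L\|Z\|$, and induction from $e_0=0$ gives
\begin{equation}\label{eq:euler}
e_k\le h\|Z\|\bigl((1+hL)^k-1\bigr)\le h\|Z\|\,e^{\varkappa L},\qquad k\le N .
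\end{equation}
Since $\vartheta$ is continuous, $\mu^{N_1}(2\pi-\delta)\to\vartheta(p,2\pi-\delta_*)$ in part (b) of the theorem.

\subsection{Linear and nonlinear stability}\label{app:nonlinear}

Let $g^*$ be the synchronous state or a stationary two-cluster state. If all multipliers are less than one, there is a norm in which $DK(g^*)$ is a contraction. In this norm $|K(g)-g^*|\le q|g-g^*|$ with some $q<1$ for all $g\in X$ near $g^*$, so $g^*$ is exponentially stable.

Suppose instead that a multiplier exceeds one. If it is $D_1D_2$, then $g^*$ repels within $\Pi_{N_1}$. If it belongs to a closed gap $g_j$, then $F_j\ge q>1$ on some neighborhood of $g^*$. By \eqref{eq:product}, any positive $g_j$ grows geometrically until the orbit leaves this neighborhood. In both cases the instability is realized by perturbations inside $X$.

\end{document}
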